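# A SHORT CONVERGENCE PROOF FOR AN APPROXIMATE NONLINEAR PROXIMAL PREDICTION-CORRECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that M. Li's proximal prediction-correction algorithm converges to a zero of $T+N_\Omega$ in $R^n$. Here $T$ is maximal monotone, its domain meets the interior of the closed convex set $\Omega$, and a zero exists. The kernel is $\mu$-strongly convex with Lipschitz gradient, the relative error tolerance is a constant below one, the proximal parameters are bounded away from zero, and the relaxation factors lie in a compact subset of $(0,2\mu)$. These conditions cover Li's theorem with the normalization used in its original proof. The argument rests on two chains of inequalities. It needs neither the maximality of $T+N_\Omega$ nor a lower bound on the step length.

*2020 Mathematics Subject Classification:* 47H05, 65K15, 90C25.

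*Key words and phrases:* Monotone inclusion, Bregman distance, prediction-correction method, relative error.

## 1. Introduction

A set-valued operator $T$ on $R^n$, identified with its graph, is monotone if

$$\langle y-y',\,x-x'\rangle\ge 0\qquad \forall\,(x,y),\,(x',y')\in T.$$

It is maximal monotone if no pair can be added to it without violating this inequality. For a closed convex set $\Omega$, the normal cone at $x\in\Omega$ is

$$N_\Omega(x)=\{m\mid \langle m,u-x\rangle\le 0\ \ \forall\,u\in\Omega\},$$

and $N_\Omega(x)=\emptyset$ for $x\notin\Omega$. We look for a zero of $\hat T=T+N_\Omega$ in the following setting.

**Assumption 1.1.** *$T$ is maximal monotone, $(\operatorname{int}\Omega)\cap\operatorname{dom}T\neq\emptyset$, and the set $\Omega^*$ of zeros of $\hat T$ is nonempty.*

Eckstein [4] analysed Bregman proximal iterations with summable errors. Solodov and Svaiter [12, 13] admitted a fixed relative error by adding a correction step, and He, Jiang, Qian and Xu [6] chose the length of such a step by means of profit functions. Li [8] combined an inexact Bregman prediction with a Bregman correction of adaptive length. The main result there, [8, Theorem 3.3], is that the iterates converge to a point of $\Omega^*$.

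The first aim of this paper is to remove the one non-elementary ingredient of that proof. To recognize a cluster point as a zero, Li uses the maximality of $\hat T$, asserted without proof in [8, Remark 1.1]. This is a case of Rockafellar's theorem [11]: a sum of two maximal monotone operators on $R^n$ is maximal if the domain of one meets the interior of the domain of the other. We replace it with a one-line bound on normal vectors.

The second aim is to shorten the descent estimate. In [8] it is reached through a family of trial iterates, a profit function and a lower bound on the selected step. We reduce it directly to a quadratic inequality between two lengths.

We know of no other proof of Li's theorem. The analyses of Giselsson [5] and of Marcavillaca and Roldán [9] allow nonlinear predictions, but they correct by projecting onto a half-space in a fixed quadratic metric. The Bregman scheme of [13], recently revisited by Laude [7], has a different error test and no adaptive correction length. These results therefore do not cover Li's algorithm as stated. They also assume a maximal monotone operator, so applying them to $\hat T$ would again call for the sum theorem.

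The algorithm of [8] is as follows. Let $h$ and $\mu$ be as in Assumption 1.2 below. Given $x^k\in\Omega$, the *prediction* finds $\tilde x^k\in\Omega$, $y^k\in T(\tilde x^k)$ and $e^k\in R^n$ such that

$$d^k:=\nabla h(x^k)-\nabla h(\tilde x^k)+e^k,\qquad \|e^k\|\le\mu\eta\|x^k-\tilde x^k\|,\tag{1.1}$$

$$d^k-\beta_ky^k\in N_\Omega(\tilde x^k).\tag{1.2}$$

If $\tilde x^k=x^k$, then $d^k=0$, so $x^k\in\Omega^*$ and the algorithm stops. Otherwise $d^k\ne0$ by (2.3) below, and the *correction* determines $x^{k+1}\in\Omega$ from

$$\nabla h(x^k)-\nabla h(x^{k+1})-\alpha_k\beta_ky^k\in N_\Omega(x^{k+1}),\qquad \alpha_k=\gamma_k\frac{\langle d^k,x^k-\tilde x^k\rangle}{\|d^k\|^2}.\tag{1.3}$$

As in [8], the existence of the iterates is taken as given. Only runs that do not stop need to be considered.

**Assumption 1.2.** *$h$ is continuously differentiable on an open set containing $\Omega$, and there are $\mu,L>0$ such that for all $u,x\in\Omega$:*

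(i) $\langle\nabla h(u)-\nabla h(x),u-x\rangle\ge\mu\|u-x\|^2$;

(ii) $\|\nabla h(u)-\nabla h(x)\|\le L\|u-x\|$.

**Assumption 1.3.** *$0\le\eta<1$, $\inf_k\beta_k>0$, and $\gamma_k\in[\gamma_L,\gamma_U]\subset(0,2\mu)$.*

**Remark 1.1.** These assumptions follow from those of [8]. There, (i) and (1.1) hold with some constant $\mu_0$, and $[\gamma_L,\gamma_U]\subset[1,2)$. Moreover, $h$ is twice differentiable with $\nabla^2h\succeq\nu I$ on $\Omega$, under the normalization $\nu=1$. By the mean value theorem, (i) also holds with constant $1$. Thus $\mu=\max\{\mu_0,1\}$ satisfies (i), (1.1) and $\gamma_U<2\mu$. A starting point outside $\Omega$ is covered by beginning the analysis at $x^1\in\Omega$. Example 4.1 shows that the normalization cannot simply be omitted from Li's theorem.

## 2. Preliminaries

The Bregman distance [1] is $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$. Integrating Assumption 1.2 (i) along the segment from $x$ to $u$ gives

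$$D_h(u,x)\ge\frac\mu2\|u-x\|^2\qquad\forall\,u,x\in\Omega.\tag{2.1}$$

Expanding the definition gives the three-point identity of Chen and Teboulle [3]:

$$D_h(z,x)-D_h(z,u)=D_h(u,x)+\langle\nabla h(x)-\nabla h(u),u-z\rangle.\tag{2.2}$$

By (1.1), Assumption 1.2 and the Cauchy–Schwarz inequality,

$$\langle d^k,x^k-\tilde x^k\rangle\ge\mu(1-\eta)\|x^k-\tilde x^k\|^2,\qquad \|d^k\|\le(L+\mu\eta)\|x^k-\tilde x^k\|.\tag{2.3}$$

Consequently,

$$\delta_k:=\frac{\langle d^k,x^k-\tilde x^k\rangle}{\|d^k\|}\ \ge\ \frac{\mu(1-\eta)}{L+\mu\eta}\,\|x^k-\tilde x^k\|>0.\tag{2.4}$$

The number $\delta_k$ is the distance from $x^k$ to the hyperplane through $\tilde x^k$ with normal $d^k$. Using it to measure progress is an idea from the projection methods [9, 12]. In these terms the step rule reads $\alpha_k\|d^k\|=\gamma_k\delta_k$.

The next lemma takes the place of the sum theorem. Testing against an interior ball is a classical device in monotone operator theory; compare [2, Chapter II].

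**Lemma 2.1.** *Under Assumption 1.1, let $y^k\in T(u^k)$ and $m^k\in N_\Omega(u^k)$. If $u^k\to u$ and $y^k+m^k\to0$, then $u\in\Omega^*$.*

*Proof.* Choose $(w,v)\in T$ and $\rho>0$ such that $w+\rho b\in\Omega$ whenever $\|b\|\le1$. Testing the normal vector $m^k$ against these points, and then using the monotonicity of $T$, we get

$$\rho\|m^k\|\le\langle m^k,u^k-w\rangle\le\langle m^k+y^k-v,\,u^k-w\rangle.\tag{2.5}$$

The right side converges, so $\{m^k\}$ is bounded. Along a subsequence, $m^k\to m$ and $y^k\to-m$. Taking limits in the defining inequalities gives $m\in N_\Omega(u)$ and $\langle -m-y',u-x'\rangle\ge0$ for all $(x',y')\in T$. Since $T$ is maximal, $-m\in T(u)$. □

## 3. Convergence

We first estimate the effect of one iteration.

**Theorem 3.1.** *Under Assumptions 1.1–1.3, the iterates* (1.1)–(1.3) *satisfy, for every $z\in\Omega^*$,*

$$D_h(z,x^k)-D_h(z,x^{k+1})\ge\gamma_k\Big(1-\frac{\gamma_k}{2\mu}\Big)\delta_k^2.\tag{3.1}$$

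*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$ and $t=\|x^+-x\|$. Take $y^*\in T(z)$ with $-y^*\in N_\Omega(z)$. Then

$$\langle y,\tilde x-z\rangle\ge\langle y^*,\tilde x-z\rangle\ge0.\tag{3.2}$$

Since $z,x^+\in\Omega$ and $\alpha,\beta>0$,

$$\begin{aligned}
\langle\nabla h(x)-\nabla h(x^+),x^+-z\rangle
&\ge\alpha\beta\langle y,x^+-z\rangle&&\text{by (1.3)}\\
&\ge\alpha\beta\langle y,x^+-\tilde x\rangle&&\text{by (3.2)}\\
&\ge\alpha\langle d,x^+-\tilde x\rangle&&\text{by (1.2)}\\
&\ge\alpha\|d\|(\delta-t)=\gamma\delta(\delta-t)&&\text{by Cauchy–Schwarz.}
\end{aligned}\tag{3.3}$$

By (2.2) and (2.1), the left side of (3.1) is therefore at least

$$\frac\mu2t^2+\gamma\delta(\delta-t)=\frac{(\mu t-\gamma\delta)^2}{2\mu}+\gamma\Big(1-\frac{\gamma}{2\mu}\Big)\delta^2.\qquad\square$$

By Remark 1.1, the following result contains [8, Theorem 3.3].

**Theorem 3.2.** *Under Assumptions 1.1–1.3, every sequence $\{x^k\}$ generated by* (1.1)–(1.3) *converges to a zero of $\hat T$.*

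*Proof.* Fix $z\in\Omega^*$. The coefficient of $\delta_k^2$ in (3.1) is at least $\gamma_L(1-\gamma_U/(2\mu))>0$. Hence the nonnegative sequence $D_h(z,x^k)$ decreases and $\delta_k\to0$. By (2.1), $\{x^k\}$ is bounded. By (2.4) and (2.3), $x^k-\tilde x^k\to0$ and $d^k\to0$.

Choose a subsequence $x^{k_j}\to x^\infty$. Along it, apply Lemma 2.1 with $u^k=\tilde x^k$ and $m^k=d^k/\beta_k-y^k$, as (1.2) and $\inf_k\beta_k>0$ permit. This gives $x^\infty\in\Omega^*$.

We may now take $z=x^\infty$ in (3.1), so $D_h(x^\infty,x^k)$ decreases. It tends to $0$ along the subsequence because $h$ and $\nabla h$ are continuous. It thus tends to $0$ along the whole sequence, and (2.1) yields $x^k\to x^\infty$. □

**Remark 3.1.** The first three inequalities in (3.3) also occur, separately, in Li's proof. Testing the prediction at the corrected point is familiar from extragradient methods, for instance in Nemirovski [10]. The shorter route loses nothing quantitatively: in the setting of Remark 1.1, inserting (2.4) in (3.1) gives the estimate of [8, Theorem 3.2] with a constant at least as large.

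## 4. Two comments on the assumptions

The proof is complete at this point. We add that the bound on the relaxation factors is sharp, while the Lipschitz condition is only a convenience.

**Example 4.1.** (The bound $2\mu$) Let $\Omega=R$, $T=\{0\}\times R$ and $h(x)=\mu x^2/2$. Take $\beta_k=1$, $e^k=0$, $\gamma_k=\gamma$ and $x^0\ne0$. Then $\tilde x^k=0$, $y^k=d^k=\mu x^k$ and $\alpha_k=\gamma/\mu$, so

$$x^{k+1}=(1-\gamma/\mu)\,x^k.$$

This sequence does not converge when $\gamma\ge2\mu$. For $\mu=\nu=1/2$ and $\gamma=1$, the example meets every condition of [8] except the normalization $\nu=1$.

**Proposition 4.1.** *Theorem 3.2 remains true if Assumption 1.2 (ii) is omitted and all other assumptions are kept.*

*Proof.* The positivity of $\delta_k$ follows from the first inequality in (2.3). Condition (ii) was thus needed only to show that $x^k-\tilde x^k\to0$ and $d^k\to0$, given that $\{x^k\}$ is bounded and $\delta_k\to0$.

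For $z\in\Omega^*$, (1.2) and (3.2) give $\langle d^k,\tilde x^k-z\rangle\ge0$. Adding this to Assumption 1.2 (i) at $\tilde x^k$ and $z$, we obtain

$$\mu\|\tilde x^k-z\|^2\le\langle\nabla h(x^k)-\nabla h(z)+e^k,\ \tilde x^k-z\rangle.$$

By (1.1) and the triangle inequality,

$$\mu(1-\eta)\|\tilde x^k-z\|\le\|\nabla h(x^k)-\nabla h(z)\|+\mu\eta\|x^k-z\|.$$

Hence $\{\tilde x^k\}$ and $\{d^k\}$ are bounded, and $\mu(1-\eta)\|x^k-\tilde x^k\|^2\le\delta_k\|d^k\|\to0$. Finally, $d^k\to0$ by (1.1) and the uniform continuity of $\nabla h$ on compact subsets of $\Omega$. □

## 5. Concluding remarks

The proof keeps the classical outline, also followed in [8], of a decreasing distance and a cluster point. Within that outline, the work reduces to (3.3), which gives the decrease, and (2.5), which identifies the limit. The sum theorem, the projection reformulation, the profit function, the step-length bound and second derivatives are no longer needed. The maximality of $T$ is used once, through its definition, and no theorem of monotone operator theory is invoked.
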